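# Federated Bilevel Optimization with Near-Optimal Communication via Lazy Jacobians

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated bilevel optimization, a server tunes $l$ outer variables while $M$ clients jointly define a model with $d\ge l$ parameters. Li, Pei and Huang proved the rate $O(1/\sqrt K)$ for this problem with compressed hypergradients, under a heavy-hitter or stable-rank condition. Later methods reach $O(1/K)$, but their communication bounds for finding a point with $\|\nabla h\|\le\epsilon$ remain of order at least $d\epsilon^{-2}$. We show that this cost can be avoided without any structural condition. Our deterministic algorithm, *Lazy-FedBiO*, converges at the rate $O(1/K)$ and exchanges

$$
\tilde O\Big(M\big(l\,\epsilon^{-2}+d\,\min\{\epsilon^{-2},\ \sqrt l\,\epsilon^{-3/2}\}\big)\Big)
$$

bits. This count covers both directions and includes solving the inner problem. We also prove a matching lower bound, up to logarithmic factors, for all randomized protocols once $l$ exceeds a squared logarithm. For fixed regularity constants, this determines the communication complexity jointly in $M$, $l$, $d$ and $\epsilon$.

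## 1 Introduction

Many tasks in Federated Learning (FL) tune a small set of variables on top of a large model. One example is learning with noisy labels, where the server reweights training data so that the resulting model does well on a clean validation set. Li, Pei and Huang [1] cast this task as a federated bilevel problem. Their algorithm, Comm-FedBiO, compresses the second-order information needed for the hypergradient $\nabla h$. Their main theorem gives $\mathbb E\|\nabla h\|^2=O(1/\sqrt K)$ after $K$ iterations.

Besides its rate, that theorem has two limitations. First, the compression relies on heavy hitters or on a small stable rank. The latter is restrictive, since a $d\times d$ Hessian with condition number $\kappa$ has stable rank at least $d/\kappa^2$. Second, only the hypergradient step is compressed. The model still travels in every iteration, and the proof evaluates derivatives at the exact inner solution. Subsequent methods [2–5] remove the structural conditions and improve the rate, but their total communication bounds still contain the product $d\epsilon^{-2}$.

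We reduce how often $d$-dimensional vectors are sent. Clients predict the inner solution with an old Jacobian, and they use the same Jacobian to correct an old solution of the hypergradient linear system. Each remaining error is a product of two small quantities. Most iterations then need only messages of dimension $l$. Our contributions are as follows.

1. We prove the rate $O(1/K)$ under the smoothness assumptions of [1], with neither of its structural conditions. The analysis covers inexact inner solutions and finite-precision messages.
2. We reduce the average communication per client and iteration to $\tilde O(l+d\min\{1,\sqrt l\,K^{-1/4}\})$ bits. For $l\ll1/\epsilon$, the term $d\epsilon^{-2}$ in earlier bounds becomes $d\sqrt l\,\epsilon^{-3/2}$.
3. We show that the total is optimal up to logarithms. The lower bound allows arbitrary messages, interaction and local computation.

The table compares the bounds for reaching $\|\nabla h\|\le\epsilon$. It fixes $M$ and the regularity constants, and omits logarithms.

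| Method | Total communication | Further conditions |
|---|---|---|
| Comm-FedBiO [1] | $d\epsilon^{-4}$, plus sketches | heavy hitters or stable rank |
| FedBiOAcc [3], SimFBO [4], compressed SOBA [5] | $d\epsilon^{-2}$ | conditions on each client |
| **Lazy-FedBiO (Theorem 3)** | $l\epsilon^{-2}+d\min\{\epsilon^{-2},\sqrt l\epsilon^{-3/2}\}$ | none |
| **Lower bound (Theorem 4)** | the same | $l\ge C\log^2(d/\epsilon)$ |

**Notations.** We write $\|\cdot\|$ for Euclidean and operator norms, and $[n]=\{1,\dots,n\}$. The symbols $O$ and $\Omega$ hide absolute constants, unless the regularity constants are said to be fixed. The symbol $\tilde O$ also hides logarithms of the problem parameters.

## 2 Related Works

**Federated Bilevel Optimization.** FedNest [2] estimates the hypergradient through several rounds of Hessian-vector products. FedBiOAcc [3] and SimFBO [4] need $O(\epsilon^{-2})$ rounds with full-dimensional messages. He et al. [5] compress the messages and pay with additional rounds. These works also treat stochastic oracles, which we do not. In the centralized setting, $\tilde O(\kappa^{7/2}\epsilon^{-2})$ gradients suffice [6], and distributing such a method sends a model-sized vector per gradient.

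**Error Correction and Lazy Updates.** Correcting a functional by a weighted residual, so that its error becomes a product, is classical in numerical analysis [7]. Hypergradient estimators with second-order error are studied by Ye et al. [8], and El Khoury et al. [9] give a doubly robust estimator in a statistical setting. Tangent prediction is standard in continuation methods. Reusing a derivative matrix to gain the square root of a dimension is the idea behind lazy Hessians [10]. Our algorithm combines these ideas through two refresh periods.

**Lower Bounds.** Gradient descent has optimal query complexity for smooth nonconvex functions [11], and recent work obtains the exponent $2$ in fixed dimension [12, 13]. Query bounds do not constrain parties who know their own functions completely. Bit lower bounds are known for convex problems [14] and for equilibria of potential games [15]. We follow the outline of [15]: a hidden path is embedded in a potential, and auxiliary variables report private information. Our reduction from set disjointness uses the gadget and the critical block sensitivity method of Göös and Pitassi [16], who build on Huynh and Nordström [17]. The extension to many clients uses symmetrization [18]. The new part is an embedding that is tight in both dimensions and in the accuracy.

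## 3 Preliminaries

**Federated Bilevel Optimization.** We study

$$
\min_{x\in\mathbb R^l}h(x):=F(x,y_x),\qquad y_x=\arg\min_{y\in\mathbb R^d}G(x,y),\qquad G=\sum_{i=1}^M\pi_i g_i. \tag{1}
$$

The weights $\pi_i>0$ are public and sum to one. As in [1], the server holds $F$, client $i$ holds $g_i$, and $l\le d$. A point $x$ is *$\epsilon$-stationary* if $\|\nabla h(x)\|\le\epsilon$.

**Communication Model.** In each step, the server sends a bit to a client of its choice, and that client replies with a bit. Local computation and public randomness are free. The server produces the output. The *cost* of a protocol is its worst-case total number of bits.

**Hypergradient.** With $\nabla^2_{xy}G\in\mathbb R^{l\times d}$ and all derivatives taken at $(x,y)$, define

$$
v(x,y)=(\nabla^2_{yy}G)^{-1}\nabla_yF,\qquad J(x,y)=-(\nabla^2_{yy}G)^{-1}(\nabla^2_{xy}G)^\top .
$$

Write $v_x=v(x,y_x)$ and $J_x=J(x,y_x)$. By the implicit function theorem, $J_x$ is the Jacobian of $x\mapsto y_x$, and

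$$
\nabla h(x)=\nabla_xF(x,y_x)-\nabla^2_{xy}G(x,y_x)\,v_x. \tag{2}
$$

## 4 Federated Bilevel Optimization with Lazy Jacobians

### 4.1 Hypergradient Estimation with Stale Quantities

Suppose that all parties hold approximations $y,v,J$ of $y_x,v_x,J_x$. We estimate the hypergradient by

$$
\mathcal D(x,y,v,J)=\nabla_xF-\nabla^2_{xy}G\,v+J^\top\big(\nabla_yF-\nabla^2_{yy}G\,v\big), \tag{3}
$$

with derivatives taken at $(x,y)$. Client $i$ contributes $(\nabla^2_{xy}g_i+J^\top\nabla^2_{yy}g_i)v$. This takes one Hessian-vector product, and the result has only $l$ coordinates.

### 4.2 Refreshing at Two Frequencies

We use two subroutines, both given in Appendix B. **Sum** computes a weighted sum of client vectors to a prescribed accuracy. **Solve** minimizes a distributed strongly convex function and gives every party the same approximate minimizer.

The vector $v(x,y)$ and each column of $J(x,y)$ minimize quadratics with Hessian $\nabla^2_{yy}G(x,y)$. Refreshing $(y,v)$ therefore takes two calls to Solve, and refreshing $J$ takes $l$ calls. We balance these costs by using the periods $\tau$ and $l\tau$.

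**Algorithm 1 (Lazy-FedBiO).** The inputs are the target $\epsilon$, step length $\eta$, period $\tau$, accuracy $\zeta$ and condition number $\kappa$. Set $x_0=0$ and $J=0$. For $k=0,1,\dots$:

1. If $\tau$ divides $k$, set $\bar x=x_k$. Use Solve to find $\bar y$ within $\zeta/(4\kappa^2)$ of $y_{\bar x}$, and then $v$ within $\zeta/2$ of $v(\bar x,\bar y)$.
2. If $\tau\ge2$ and $l\tau$ divides $k$, use Solve to approximate each column of $J(\bar x,\bar y)$ within $\zeta/(2\sqrt l)$. Store the result as $J$.
3. Every party computes $\hat y=\bar y+J(x_k-\bar x)$ locally.
4. Using Sum, the server obtains $\hat\nabla h(x_k)$ within $\epsilon/40$ of $\mathcal D(x_k,\hat y,v,J)$.
5. If $\|\hat\nabla h(x_k)\|\le7\epsilon/8$, the server outputs $x_k$ and stops.
6. Otherwise, the server rounds each coordinate of $\hat\nabla h(x_k)/\|\hat\nabla h(x_k)\|$ toward zero to a multiple of $1/(7\sqrt l)$. It broadcasts the result $e_k$, and all parties set $x_{k+1}=x_k-\eta e_k$.

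## 5 Convergence Analysis

We first state the assumptions and bound the error of the estimator. We then give the convergence theorem and the matching lower bound.

### 5.1 Assumptions

The first two assumptions are those of [1], with one constant $L$ bounding the individual constants.

**Assumption 1.** The maps $\nabla_xF$ and $\nabla_yF$ are $L$-Lipschitz and have norm at most $L$. Each $g_i$ is twice continuously differentiable. The function $G$ is $\mu$-strongly convex in $y$, the map $\nabla_yG$ is $L$-Lipschitz, and $\|\nabla^2_{xy}G\|\le L$.

**Assumption 2.** The maps $\nabla^2_{xy}G$ and $\nabla^2_{yy}G$ are $L$-Lipschitz.

Put $\kappa=L/\mu$. We also use known bounds $h(0)-\inf h\le\Delta$ and $\|y_{x_0}\|\le B_0$. The second enters only through logarithms. There is no bound on client heterogeneity.

### 5.2 Approximation Error of the Lazy Estimator

The following estimates are standard. We record them with explicit constants.

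**Proposition 1.** *Under Assumptions 1 and 2, the maps $v(x,y)$ and $J(x,y)$ have norm at most $\kappa$ and are $2\kappa^2$-Lipschitz. The maps $v_x$ and $J_x$ are $4\kappa^3$-Lipschitz, and $\nabla h$ is $L_h$-Lipschitz with $L_h=8L\kappa^3$.*

**Theorem 2.** *Under Assumptions 1 and 2, if $\|v\|,\|J\|\le1.01\kappa$, then*

$$
\|\mathcal D(x,y,v,J)-\nabla h(x)\|\le5L\kappa^2\|y-y_x\|+L\|J-J_x\|\,\|v-v_x\| .
$$

*If $J=0$, the last term can be replaced by $L\|v-v_x\|$.*

**Remark 1.** Both proofs are in Appendix A. In Algorithm 1 the first term also behaves like a product. Up to the accuracy of Solve, it is controlled by the Jacobian error times $\|x_k-\bar x\|$.

### 5.3 Convergence of the Lazy-FedBiO Algorithm

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $0<\epsilon\le\min\{L,\Delta\}$. Choose*

$$
\eta=\frac{\epsilon}{16L\kappa^3},\qquad \tau=\max\Big\{1,\Big\lfloor\sqrt{\frac{L}{2l\epsilon}}\Big\rfloor\Big\},\qquad \zeta=\frac{\epsilon}{100L}.
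$$

*Then Algorithm 1 outputs an $\epsilon$-stationary point within $K=44L\kappa^3\Delta/\epsilon^2$ iterations. The number of bits sent and received by each client is*

$$
\tilde O\Big(K\Big(l+\sqrt\kappa\,d\,\min\Big\{1,\sqrt{l\epsilon/L}\Big\}\Big)\Big).
$$

*Proof sketch.* Fix the regularity constants. Steps have length $O(\epsilon)$, so $v$ has error $O(\tau\epsilon)$ and $J$ has error $O(l\tau\epsilon)$. By Theorem 2, staleness contributes $O(l\tau^2\epsilon^2)$ to the hypergradient error. This is a small multiple of $\epsilon$ for our choice of $\tau$, so each step decreases $h$ by $\Omega(\epsilon^2)$. Only $O(K/\tau)$ calls to Solve are made. The full proof is in Appendix B.

**Remark 2.** The output satisfies $\|\nabla h\|^2\le44L\kappa^3\Delta/K$ deterministically, compared with $O(1/\sqrt K)$ in expectation in [1]. For fixed constants and $\epsilon\le l/d^2$, each client uses $\tilde O(l)$ bits per iteration on average, including the training of the model.

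**Remark 3.** All clients participate and evaluate their derivatives exactly. The proofs in [1] likewise use exact derivatives of $G$. Unlike in [1], our clients keep state, and for $\tau\ge2$ they store the $d\times l$ matrix $J$.

### 5.4 Optimality of the Communication Cost

**Theorem 4.** *There are absolute constants $c,C,\epsilon_0>0$ with the following property. Let $L=2$, $\mu=\Delta=B_0=1$, $0<\epsilon\le\epsilon_0$ and $C\log^2(d/\epsilon)\le l\le d$. Suppose that a randomized protocol finds an $\epsilon$-stationary point with probability at least $2/3$ on every instance of (1) with these constants. Then its cost is at least*

$$
\frac{c\,M}{\log^{25}(d/\epsilon)}\Big(l\,\epsilon^{-2}+d\,\min\{\epsilon^{-2},\ \sqrt l\,\epsilon^{-3/2}\}\Big).
$$

*Proof sketch.* We build a smooth binary counter in $O(\log^2(d/\epsilon))$ coordinates. Each increment requires a password that is hidden jointly in a client string and a server string. Every approximate stationary point reveals the last password.

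If the client presents its strings through $x$, we can fit about $\epsilon^{-2}$ strings of about $l$ bits. If it presents them through $y_x$, each string can have about $d$ bits, but $J_x$ must vary slowly. We then store $m\approx\min\{l,1/\epsilon\}$ strings at a time in the columns of $J_x$. This allows about $\sqrt m\,\epsilon^{-3/2}$ increments. The full proof is in Appendix C.

**Remark 4.** The hard instances have $\nabla^2_{yy}G=I$, so a better compressor for the hypergradient linear system cannot avoid the bound. The factor $M$ uses the fact that the quantitative assumptions constrain only $G$. For $M=1$ the client function itself satisfies them, so the dependence on $l,d,\epsilon$ is also optimal under clientwise assumptions.

## 6 Conclusion

We proved an $O(1/K)$ rate for federated bilevel optimization while sending model-sized vectors in only a fraction of the iterations. The resulting bit complexity is optimal up to logarithms in the number of clients, both dimensions and the accuracy. Our lower bound does not settle the dependence on $\kappa$ or the range $l<C\log^2(d/\epsilon)$. Extending the algorithm to stochastic derivatives and partial participation also remains open.

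## A Proof for the Lazy Estimator

**Proof of Proposition 1.** The inverse of $\nabla^2_{yy}G$ has norm at most $1/\mu$. It is $(L/\mu^2)$-Lipschitz, because $H_1^{-1}-H_2^{-1}=H_1^{-1}(H_2-H_1)H_2^{-1}$. Hence $v(x,y)$ and $J(x,y)$ are bounded by $\kappa$ and have Lipschitz constant $\kappa^2+\kappa\le2\kappa^2$.

Since $\|J_x\|\le\kappa$, the map $x\mapsto(x,y_x)$ is $2\kappa$-Lipschitz. This gives the constant $4\kappa^3$. By (2), $\nabla h$ has Lipschitz constant $2L\kappa+2L\kappa^2+4L\kappa^3\le8L\kappa^3$. ∎

**Proof of Theorem 2.** As a function of $y$, expression (3) has Lipschitz constant $L(1+\|v\|)(1+\|J\|)\le5L\kappa^2$. It therefore suffices to treat $y=y_x$.

Let $H=\nabla^2_{yy}G(x,y_x)$. At this point $\nabla_yF=Hv_x$ and $\nabla^2_{xy}G=-J_x^\top H$, so

$$
\mathcal D(x,y_x,v,J)-\nabla h(x)=-(J-J_x)^\top H(v-v_x).
$$

The first claim follows from $\|H\|\le L$. For $J=0$, use $\|J_x^\top H\|=\|\nabla^2_{xy}G\|\le L$. ∎

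## B Proof for Convergence Analysis

The first subroutine adds residues, as is done in secure aggregation. Its cost is therefore independent of the sizes of the individual summands.

**Lemma 5 (Sum).** *Suppose that client $i$ holds $q_i\in\mathbb R^n$, and that $\|\sum_i\pi_iq_i\|\le B$ for a public $B$. The server can compute the sum within $\zeta$ using $O(n\log(2Mn(1+B/\zeta)))$ bits per client.*

*Proof.* Put $\sigma=\zeta/(M\sqrt n)$. Client $i$ rounds $\pi_iq_i/\sigma$ to an integer vector and sends it modulo $2\lceil B/\sigma+M\rceil+1$. Each coordinate of the integer sum has absolute value at most $B/\sigma+M$, so the residues determine it. After multiplication by $\sigma$, the error is at most $\sigma M\sqrt n=\zeta$. ∎

**Lemma 6 (Solve).** *Let $\psi=\psi_0+\sum_i\pi_i\psi_i$ be $\mu$-strongly convex and $L$-smooth on $\mathbb R^d$, with a minimizer $y^*$ of norm at most a public $B$. Client $i$ holds $\psi_i$, and the server holds a linear $\psi_0$ with $\|\nabla\psi_0\|\le L$. Then all parties can obtain a common point within $\zeta$ of $y^*$, using $\tilde O(\sqrt\kappa\,d)$ bits per client.*

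*Proof.* Put $\theta=\kappa^{-1/2}$. Starting from $y=u=0$, the server runs Nesterov's method:

$$
w=\frac{y+\theta u}{1+\theta},\qquad y^+=w-\frac{\nabla\psi(w)}L,\qquad u^+=(1-\theta)u+\theta w-\frac\theta\mu\nabla\psi(w).
$$

Let $\mathcal V=\psi(y)-\psi(y^*)+\frac\mu2\|u-y^*\|^2$. From any state, an exact step gives $\mathcal V^+\le(1-\theta)\mathcal V$ [19, Chapter 4]. Also $\|\nabla\mathcal V\|^2\le2L\mathcal V$, so $\sqrt{\mathcal V}$ is $\sqrt L$-Lipschitz in $(y,u)$.

The server broadcasts $w$ rounded within $\zeta'$. By Sum, it obtains the gradient at the rounded point within $L\zeta'$. The total gradient error is at most $2L\zeta'$, which changes $(y^+,u^+)$ by at most $3\sqrt\kappa\,\zeta'$. Thus

$$
\sqrt{\mathcal V_{t+1}}\le(1-\theta/2)\sqrt{\mathcal V_t}+3\sqrt{L\kappa}\,\zeta'.
$$

Since $\mathcal V_0\le LB^2$, after $t$ steps both $y$ and $u$ lie within $\sqrt{2\kappa}\,(e^{-\theta t/2}B+6\kappa\zeta')$ of $y^*$. Choose $\zeta'=\zeta/(40\kappa^{3/2})$. This distance is then at most $\zeta/2$ after $O(\sqrt\kappa\log(2+\kappa B/\zeta))$ steps. The server finishes by broadcasting $y$ rounded within $\zeta/2$.

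All query points have norm $O(\sqrt\kappa B+\zeta)$. This supplies the public bounds needed for the broadcasts and for Sum. ∎

**Proof of Theorem 3.** Put $\bar\epsilon=\epsilon/L\le1$, so that $4\kappa^3\eta=\bar\epsilon/4$ and $\zeta=\bar\epsilon/100$.

*Estimation error.* By Proposition 1, a freshly computed $v$ or $J$ is within $\zeta$ of $v_{\bar x}$ or $J_{\bar x}$, respectively. In particular, both norms are always at most $1.01\kappa$. Every step has length at most $\eta$.

If $\tau=1$, then $J=0$ and $\bar x=x_k$. Theorem 2 bounds the error of $\mathcal D$ by $5L\zeta/4+L\zeta\le\epsilon/10$.

If $\tau\ge2$, then $l\tau^2\bar\epsilon\le1/2$. We have $\|x_k-\bar x\|\le(\tau-1)\eta$. Every point $x$ of the segment $[\bar x,x_k]$ is within $(l\tau-1)\eta$ of the point where $J$ was last refreshed. Hence

$$
\|v-v_{x_k}\|\le\frac{\tau\bar\epsilon}4,\qquad \|J-J_x\|\le\frac{l\tau\bar\epsilon}4 .
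$$

Integrating $J-J_x$ along the segment gives

$$
\|\hat y-y_{x_k}\|\le\frac{\zeta}{4\kappa^2}+\frac{l\tau^2\bar\epsilon^2}{64\kappa^3}.
$$

By Theorem 2, the error of $\mathcal D$ is at most

$$
\frac{5L\zeta}4+\frac9{64}Ll\tau^2\bar\epsilon^2\le\Big(\frac1{80}+\frac9{128}\Big)\epsilon\le\frac\epsilon{10}.
$$

In both cases $\|\hat\nabla h(x_k)-\nabla h(x_k)\|\le\epsilon/8$. Any output is therefore $\epsilon$-stationary.

*Descent.* The vector $e_k$ has norm at most one and is within $1/7$ of the normalized estimate. If the algorithm does not stop, then

$$
\langle\nabla h(x_k),e_k\rangle\ge\frac67\cdot\frac{7\epsilon}8-\frac\epsilon8=\frac{5\epsilon}8.
$$

Since $\eta=\epsilon/(2L_h)$, smoothness gives $h(x_{k+1})\le h(x_k)-3\epsilon^2/(16L_h)$. There are thus at most $1+16L_h\Delta/(3\epsilon^2)\le K$ iterations.

*Communication.* The sum in step 4 has norm at most $3L\kappa^2$. Steps 4–6 therefore cost $\tilde O(l)$ bits per client.

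If $\tau\ge2$, then $l\tau\le L/\epsilon\le K$, and the number of calls to Solve is at most

$$
2\lceil K/\tau\rceil+l\lceil K/(l\tau)\rceil\le6K/\tau .
$$

The bound $6K/\tau$ also holds for $\tau=1$. Each minimizer has norm at most $\max\{\kappa,B_0+\kappa\eta K\}$. Lemma 6 and the inequality $1/\tau\le\min\{1,3\sqrt{l\epsilon/L}\}$ complete the proof. ∎

## C Proof for the Lower Bound

Auxiliary notation in this appendix is independent of Appendices A and B. We use three standard facts.

* **Disjointness [20].** Alice and Bob hold subsets of $[n]$ that share at most one element. Deciding whether the sets intersect, with error at most $1/3$ and public randomness, takes $\Omega(n)$ bits.
* **Codes (Gilbert–Varshamov).** There is an absolute $C_0$ such that, for $q\ge C_0\log(2n)$, the set $\{\pm q^{-1/2}\}^q$ contains $n$ vectors at pairwise distance at least $1$.
* **Random matrices [21, Theorem 4.4.5].** If $m\le n$, an $n\times m$ matrix of independent uniform signs has norm $O(\sqrt n)$ with probability at least $1-2e^{-n}$.

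### C.1 A Hidden Path Problem

Fix integers $T,m\ge1$ and $D\ge3$. Let $r$ be the least integer with $(D-1)^r\ge100T^3D^2$, and put $\Gamma=\mathbb Z_D^r$. Both $r$ and $\log|\Gamma|$ are $O(\log(TD))$. Write $\bar n=m\lfloor n/m\rfloor$.

The index set $\mathcal I$ consists of two kinds of indices:

* *locks* $(t,p)\in[T]\times\Gamma$;
* *hints* $(n,p,i,k)\in\{0,\dots,T-1\}\times\Gamma\times[r]\times\mathbb Z_D$, where $(n,p)$ is called the *address*.

A path $P=(p_0,\dots,p_T)$ in $\Gamma$ with $p_0=0$ marks the set

$$
\mathcal I(P)=\{(t,p_t):t\in[T]\}\cup\{(n,p_{\bar n},i,(p_{n+1}-p_n)_i):0\le n<T,\ i\in[r]\}.
$$

Following [16], define $\mathrm{ver}:\mathbb Z_4^2\to\{0,1\}$ by $\mathrm{ver}(a,b)=1$ exactly when $a+b\in\{2,3\}$. Strings $a,b\in\mathbb Z_4^{\mathcal I}$ *encode* the set $\{e:\mathrm{ver}(a_e,b_e)=1\}$.

In the *path problem*, $P$ is uniform and $(a,b)$ is a uniform encoding of $\mathcal I(P)$. Alice receives $a$. Bob receives $b$ and must output $p_T$.

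**Lemma 7.** *If a protocol of cost $C'$ solves the path problem with probability at least $0.6$, then $C'+1=\Omega(TD)$.*

*Proof.* We reduce from disjointness on $\{0,\dots,T-1\}\times[D-1]$.

*Branches.* The players publicly draw a uniform path $P$. For each $n$ and $i$, they also draw an independent uniform bijection $s\mapsto\theta_{n,s}(i)$ from $[D-1]$ to $\mathbb Z_D\setminus\{0\}$. This defines offsets $\theta_{n,s}\in\Gamma$.

The branch $P^{n,s}$ is obtained from $P$ by two changes. The increment $p_{n+1}-p_n$ is increased by $\theta_{n,s}$. At every step $n'$ with $\overline{n'}>n$, the increment is replaced by a fresh uniform one. The pair $(P,P^{n,s})$ is exchangeable, because $\theta_{n,s}$ and $-\theta_{n,s}$ have the same law.

Let $\mathcal E$ be the event that, for every $t$, the point $p_t$ and all the points $p_t^{n,s}$ with $n<t$ are distinct. Consider two of these points. If either involves a fresh increment, they coincide with probability $D^{-r}$. Otherwise they differ by an offset or by a difference of two offsets. Offsets are nonzero, distinct for equal $n$, and independent for different $n$. Every collision therefore has probability at most $(D-1)^{-r}$, and

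$$
\Pr[\mathcal E^c]\le T(TD)^2(D-1)^{-r}\le0.01.
$$

Put $\mathcal B_{n,s}=\mathcal I(P^{n,s})\setminus\mathcal I(P)$. Its elements are of three types:

* locks $(t,p_t^{n,s})$ with $t>n$;
* hints at addresses $(n',p^{n,s}_{\overline{n'}})$ with $\overline{n'}>n$;
* the altered hints at the address $(n,p_{\bar n})$.

On $\mathcal E$, each such element determines $(n,s)$. The sets $\mathcal B_{n,s}$ are then disjoint.

*Reduction.* Alice sets $a_e=1$ on $\mathcal I(P)$ and on every $\mathcal B_{n,s}$ with $(n,s)$ in her set. She sets $a_e=0$ elsewhere. Bob defines $b$ in the same way. On $\mathcal E$, the strings encode $\mathcal I(P)$ if the sets are disjoint. They encode $\mathcal I(P)\cup\mathcal I(P^{n,s})$ if the sets meet at $(n,s)$.

The players now rerandomize each coordinate independently with public coins, as in [16]. With probability $1/2$ they replace $(a_e,b_e)$ by $(1-a_e,-b_e)$. They then add $(o,-o)$ for a uniform $o\in\mathbb Z_4$. The result is a uniform encoding of the same set. They run the protocol and accept if its output is $p_T$.

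For disjoint sets, they accept with probability at least $0.59$.

For intersecting sets, consider the experiment in which the input is always a uniform encoding of $\mathcal I(P)\cup\mathcal I(P^{n,s})$. By exchangeability, the output equals $p_T$ and $p_T^{n,s}$ with the same probability. These points coincide with probability at most $0.01$, so that common probability is at most $0.505$. The actual experiment differs only outside $\mathcal E$, so it accepts with probability at most $0.515$.

A constant number of repetitions therefore decides disjointness. ∎

### C.2 A Smooth Counter

Let $T=2^N-1$, let $m=2^{j_0}$ with $0\le j_0<N$, and let $W\ge10$. Put $S_j=2^jW$ and $V_j=8jS_j$, so that $V_{j+1}=2V_j+16S_j$. We write $t_i$ for the binary digits of an integer $t$, and $\nu(t)$ for the position of its lowest nonzero digit.

Call a smooth map *$\Lambda$-tame* if its first and second derivatives have operator norm at most $\Lambda$ everywhere.

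**Scalar functions.** Fix a smooth nondecreasing $\vartheta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define

$$
R(s)=\int_{-\infty}^s\vartheta,\qquad \mathrm{cl}_j(s)=R(s)-R(s-8S_j),\qquad \Phi(s)=R(s+12)-R(s-11).
$$

The function $\Phi$ takes values in $[0,23]$ and has slope $1$ on $[-11,11]$. The function $\mathrm{cl}_j$ is nondecreasing, vanishes for $s\le0$, and is at most $8S_j$. The composition $\mathrm{cl}_j\circ\mathrm{cl}_j$ has slope $1$ on $[2,8S_j]$ and satisfies

$$
\min\{s,8S_j\}-2\le\mathrm{cl}_j(\mathrm{cl}_j(s))\le\max\{s,0\}. \tag{4}
$$

**Registers.** Choose unit codewords $u_p\in\mathbb R^q$, for $p\in\Gamma$, at pairwise distance at least $1$, with $q=O(\log(TD))$. The variable $z$ consists of registers $z_0,\dots,z_{N-1}\in\mathbb R^q$. Put

$$
\rho_j=\sqrt{1+\|z_j\|^2},\qquad c_p(z_j)=10\langle u_p,z_j\rangle-9\rho_j .
$$

Then $c_p(z_j)\le\rho_j$. The sets $\{c_p\ge0\}$ are disjoint, because $\|u_p+u_{p'}\|\le\sqrt3<1.8$ for $p\ne p'$. Define the cutoffs

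$$
\begin{aligned}
\iota_j=\chi_{j,\bot}&=1-\vartheta(\rho_j/S_j-2), & \chi_{j,p}&=\vartheta(c_p(z_j)/S_j-6),\\
\zeta_{j,0}&=1-\vartheta(\rho_j/S_j-3), & \zeta_{j,1}&=\vartheta(\rho_j/S_j-5).
\end{aligned}
$$

Each cutoff is constant on $\{\rho_j<2S_j\}$, and $\|\nabla^2\rho_j\|\le1/\rho_j$. Its gradient is therefore $O(1/S_j)$ and its Hessian is $O(1/S_j^2)$. Now let $\chi$ be a product of cutoffs from distinct registers of index at least $j$. Summing geometric series gives

$$
\|\nabla\chi\|=O(1/S_j),\qquad\|\nabla^2\chi\|=O(1/S_j^2). \tag{5}
$$

**Reading locks.** A lock $e=(t,p)$ has *level* $j=\nu(t)$. Put

$$
\psi_e(z)=\mathrm{cl}_j(c_p(z_j))\prod_{i>j}\zeta_{i,t_i}.
$$

Within one level, these functions have disjoint supports. For $o\in\mathbb Z_4$ and an auxiliary variable $w\in\mathbb R^{4N}$, define

$$
A_{j,o}=\sum_{e:\,a_e=o}\psi_e,\qquad B_{j,o}=\sum_{e:\,\mathrm{ver}(o,b_e)=0}\psi_e,\qquad s_j(z,w)=\sum_{o}\mathrm{cl}_j\big(w_{j,o}-B_{j,o}(z)\big).
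$$

Here $e$ ranges over the locks of level $j$. Alice knows $A$, and Bob knows $s_j$. At most one $\psi_e$ of level $j$ is nonzero at any point, so

$$
s_j(z,A(z))=\sum_e\mathrm{ver}(a_e,b_e)\,\mathrm{cl}_j(\psi_e(z))\in[0,8S_j]. \tag{6}
$$

**Rewards.** Let

$$
\gamma_j=\vartheta(2s_j/S_j-1),\qquad\sigma_j=\vartheta(s_j/S_j-6),\qquad\varkappa_j=\iota_j+(1-\iota_j)\sigma_j\in[0,1].
$$

Define functions of $(z,w)$ by

$$
Q_0=0,\qquad Q_{j+1}=\varkappa_jQ_j+V_j(1-\iota_j)\gamma_j+2s_j. \tag{7}
$$

When register $j$ moves outward, the first term temporarily switches off the rewards of the lower registers. The second term compensates for this loss if the direction is correct.

**Reading hints.** Choose $d'\ge C_0\log(2\cdot4^{rD})$ and a code $U:\mathbb Z_4^{[r]\times\mathbb Z_D}\to\{\pm1/\sqrt{d'}\}^{d'}$ with pairwise distances at least $1$. For each address $(n,p)$, draw an independent public diagonal matrix $\Sigma_{n,p}$ of uniform signs.

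Let $a[n,p]$ and $b[n,p]$ be the substrings at that address. Put $U_{n,p}=\Sigma_{n,p}U(a[n,p])$ for $n<T$, and $U_{T,p}=0$. For two substrings, define $\mathrm{inc}(\mathbf a,\mathbf b)\in\Gamma$ as follows. Its $i$th coordinate is the unique $k$ with $\mathrm{ver}(\mathbf a_{i,k},\mathbf b_{i,k})=1$, or $0$ if there is no unique such $k$.

For a configuration $\omega=(\omega_0,\dots,\omega_{N-1})\in(\Gamma\cup\{\bot\})^N$, put

$$
\chi_\omega=\prod_j\chi_{j,\omega_j},\qquad n(\omega)=\sum_{j:\,\omega_j\ne\bot}2^j .
$$

The functions $\chi_\omega$ have disjoint supports. Let $p(\omega)$ be the entry different from $\bot$ with the lowest index. Let $\bar p(\omega)$ be the same among the indices $j\ge j_0$. Either is $0$ if no such entry exists. Abbreviating these quantities to $n,p,\bar p$, define

$$
Y(z)=\sum_\omega\chi_\omega(z)\,U_{n,\bar p},
$$

$$
\mathcal H(z,y)=\sum_{\omega:\,n<T}\ \sum_{\mathbf a}\chi_\omega(z)\Big(1-\vartheta\big(5\|y-\Sigma_{n,\bar p}U(\mathbf a)\|^2\big)\Big)\,\Phi\big(\langle u_{p+\mathrm{inc}(\mathbf a,b[n,\bar p])},z_{\nu(n+1)}\rangle\big).
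$$

Alice knows $Y$, and Bob knows $\mathcal H$. In each sum, the terms are $O(1)$-tame and have disjoint supports. Hence $Y$ and $\mathcal H$ are $O(1)$-tame, and $0\le\mathcal H\le23$.

Fix an absolute $\eta_0\in(0,1/2]$ such that $z\mapsto\eta_0\mathcal H(z,Y(z))$ always has gradient norm at most $0.005$. Finally, put

$$
\Psi(z,w,y)=\sum_jR(\rho_j-10)-Q_N(z,w)-\eta_0\mathcal H(z,y),\qquad f(z)=\Psi(z,A(z),Y(z)).
$$

Bob knows $\Psi$.

**Lemma 8.** *The map $A$ is $O(\sqrt N)$-tame and $\Psi$ is $O(N^2)$-tame. Moreover, $\Psi\ge-4V_N-23$ and $\Psi(0,w,y)\le0$. At $w=A(z)$ we have $0\le Q_j\le V_j$.*

*Proof.* The factor $\mathrm{cl}_j(c_p)$ is $O(1)$-tame and bounded by $8S_j$. By (5), each $\psi_e$ is $O(1)$-tame. So are $A_{j,o}$, $B_{j,o}$ and $s_j$. It follows that $\iota_j,\gamma_j,\sigma_j,\varkappa_j$ are $O(1/S_j)$-tame.

For arbitrary $w$ we have $0\le s_j\le32S_j$, so induction in (7) gives $0\le Q_j\le4V_j$. At $w=A(z)$, the bound (6) gives $Q_j\le V_j$ in the same way. The bounds on the values of $\Psi$ follow.

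Differentiating (7) and using $V_j/S_j\le8N$, we get

$$
\|\nabla Q_{j+1}\|\le\|\nabla Q_j\|+O(N),\qquad \|\nabla^2Q_{j+1}\|\le\|\nabla^2Q_j\|+O\big(N+\|\nabla Q_j\|/S_j\big).
$$

Both derivatives of $Q_N$ are therefore $O(N^2)$. ∎

**Lemma 9.** *Suppose that $(a,b)$ encodes $\mathcal I(P)$, and put $\epsilon_1=\eta_0/50$. If $\|\nabla f(z)\|<\epsilon_1$, then $p_T$ is the unique $p$ with $c_p(z_0)>0$.*

*Proof.* Substitute $w=A(z)$ throughout, and let $f_0=\sum_jR(\rho_j-10)-Q_N$.

Scan the registers from $j=N-1$ downward, assigning digits $n_j$. At register $j$, put

$$
t=2^j+\sum_{i>j}n_i2^i,\qquad u=u_{p_t},\qquad c=c_{p_t}(z_j),\qquad\rho=\rho_j,\qquad S=S_j .
$$

If $c>8S$, set $n_j=1$. If $c<2$ and $\rho<11$, set $n_j=0$. Otherwise stop the scan.

*The gradient at a register reached by the scan.* All higher registers satisfy $\zeta_{i,n_i}=1$. By (6), $s_j=\mathrm{cl}_j(\mathrm{cl}_j(c))$ as a function of $z_j$.

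Each higher register also has $\varkappa_i=1$. Indeed, $n_i=0$ gives $\iota_i=1$, and $n_i=1$ gives $\sigma_i=1$ by (4). The quantities $s_i$ and $\iota_i$ with $i>j$ do not depend on $z_j$. Therefore $\nabla_{z_j}Q_N=\nabla_{z_j}Q_{j+1}$.

The function $Q_j$ depends on $z_j$ only through $\zeta_{j,0}$ and $\zeta_{j,1}$. Their gradients vanish unless $3S\le\rho\le6S$. In that range $\varkappa_j=0$, because $s_j\le\rho$. Hence $\varkappa_j\nabla_{z_j}Q_j=0$. Also, $\sigma_j=0$ wherever $\nabla\iota_j\ne0$. Differentiating (7) now yields

$$
\nabla_{z_j}f_0=\alpha\nabla\rho-\beta\nabla c,\qquad \alpha=\vartheta(\rho-10)+\frac{\vartheta'(\rho/S-2)}S\,(Q_j-V_j\gamma_j). \tag{8}
$$

Since $\partial Q_{j+1}/\partial s_j\ge2$, we have $\beta\ge0$ always, and $\beta\ge2$ when $2\le c\le8S$.

We test (8) in two directions. Since $\nabla c=10u-9\nabla\rho$, we always have $\langle u,\nabla c\rangle\ge1$.

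Call the register *off-axis* if $\rho\ge10$ and $c\le0.6\rho$. In that case $\langle u,\nabla\rho\rangle\le0.96$ and $\|\nabla\rho\|^2\ge0.99$. The vector $e=u-\nabla\rho$ then satisfies

$$
\|e\|\le2,\qquad\langle e,\nabla\rho\rangle\le-0.03,\qquad\langle e,u\rangle\ge0.04,\qquad\langle e,\nabla c\rangle\ge0. \tag{9}
$$

*The scan does not stop early.* If it stops at $j$, one of three cases holds.

1. $c<2$ and $\rho\ge11$. Then $\gamma_j=0$, so $\alpha\ge1$. The register is off-axis, and (9) gives $\|\nabla_{z_j}f_0\|\ge0.015$.
2. $2\le c\le8S$ and $\alpha\le1$. Here $0\le\langle u,\nabla\rho\rangle\le1$, so $\langle u,\nabla_{z_j}f_0\rangle\le1-2=-1$.
3. $2\le c\le8S$ and $\alpha>1$. By (8) and $Q_j\le V_j$, we must have $\rho\ge2S$ and $\gamma_j<1$. Thus $s_j<S$, and (4) gives $c<S+2\le0.6\rho$. Again (9) gives $\|\nabla_{z_j}f_0\|\ge0.015$.

In every case $\|\nabla f\|\ge0.015-0.005\ge\epsilon_1$, a contradiction.

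*All digits equal one.* Suppose that $n=\sum_jn_j2^j<T$. Let $\omega$ have the entry $\bot$ where $n_j=0$, and the point $p_t$ used by the scan where $n_j=1$. Then $\chi_\omega=1$ near $z$, with $n(\omega)=n$, $p(\omega)=p_n$ and $\bar p(\omega)=p_{\bar n}$.

The substrings at the address $(n,p_{\bar n})$ decode to $p_{n+1}-p_n$. Let $j=\nu(n+1)$. This register has $n_j=0$, and the scan used $t=n+1$ there. Consequently $\mathcal H(z,Y(z))=\Phi(\langle u,z_j\rangle)$ near $z$. Since $\|z_j\|<11$,

$$
\nabla_{z_j}f=\vartheta(\rho-10)\nabla\rho-\beta\nabla c-\eta_0u .
$$

If $\rho\le10$, the inner product of this vector with $u$ is at most $-\eta_0$. Otherwise the register is off-axis, and its inner product with $e$ is at most $-0.04\eta_0$. In both cases $\|\nabla f\|\ge\epsilon_1$, a contradiction.

Hence $n=T$. The scan used $t=T$ at register $0$, so $c_{p_T}(z_0)>8S_0$. Uniqueness holds because the sets $\{c_p\ge0\}$ are disjoint. ∎

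### C.3 Splitting a Composition between the Parties

The next lemma replaces a composition by a sum, using a penalty that only one party needs to know.

**Lemma 10.** *Let a function $\Psi^\circ(z,\upsilon)$ and a map $Z(z)$ be $\Lambda$-tame, where $\Lambda\ge1$. Suppose that $f(z)=\Psi^\circ(z,Z(z))$. Put*

$$
\Pi(z,\upsilon)=\lambda\sqrt{1+\|\upsilon-Z(z)\|^2},\qquad\lambda=32\Lambda^3/\epsilon_1 .
$$

*Then $\Pi$ is $O(\Lambda^5)$-tame. If $\|\nabla(\Psi^\circ+\Pi)(z,\upsilon)\|\le\epsilon_1/(8\Lambda)$, then $\|\nabla f(z)\|\le\epsilon_1/2$.*

*Proof.* The chain rule bounds both derivatives of $\Pi$ by $\lambda((1+\Lambda)^2+\Lambda)$.

Let $\varrho=\|\upsilon-Z(z)\|$. The bound on the $\upsilon$-gradient gives $\lambda\varrho/\sqrt{1+\varrho^2}\le2\Lambda$, and hence $\varrho\le4\Lambda/\lambda$.

Write $Z'$ for the Jacobian of $Z$. Since $\nabla_z\Pi+Z'(z)^\top\nabla_\upsilon\Pi=0$, we have

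$$
\|\nabla_z\Psi^\circ(z,\upsilon)+Z'(z)^\top\nabla_\upsilon\Psi^\circ(z,\upsilon)\|\le(1+\Lambda)\frac{\epsilon_1}{8\Lambda}\le\frac{\epsilon_1}4 .
$$

The vector on the left is $2\Lambda^2$-Lipschitz in $\upsilon$, and it equals $\nabla f(z)$ at $\upsilon=Z(z)$. Finally, $2\Lambda^2\varrho\le\epsilon_1/4$. ∎

### C.4 Two Bilevel Instances

Let $C_1,C_2,C_3$ be large absolute constants. The constants $C$ and $\epsilon_0$ of Theorem 4 are chosen afterwards. Put $\delta=C_1\epsilon\log^{12}(1/\epsilon)$. We use two sets of parameters.

| | $d'$ | $m$ | $W$ |
|---|---|---|---|
| Instance I | $\lfloor l/2\rfloor$ | $1$ | $10$ |
| Instance II | $d-1$ | largest power of two at most $\min\{l/2,1/\delta\}$ | $C_2/\sqrt{m\delta}$ |

In both instances, set

$$
N=\Big\lfloor\log_2\frac1{W\delta^2}\Big\rfloor,\qquad D=\Big\lfloor\frac{d'}{C_3\log(d/\epsilon)}\Big\rfloor .
$$

We check that these choices are admissible.

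* We have $W\ge10$ and $N\le2\log_2(1/\epsilon)$. Hence $r,q=O(\log(d/\epsilon))$.
* The code $U$ exists once $C_3$ is large.
* The assumption $l\ge C\log^2(d/\epsilon)$ gives $D\ge3$ and $Nq+4N\le l/2$.
* For small $\epsilon_0$ we have $j_0<N$. In Instance II this follows from $2^N\ge\sqrt m\,\delta^{-3/2}/(2C_2)\ge m/(2C_2\delta)$.

The outer variable is $x=\delta\cdot(z,w,\xi)$, where $\xi$ has at most $l/2$ coordinates. Any remaining coordinates of $x$ are ignored. We will apply Lemma 10 with $\upsilon=(w,\xi)$.

**Instance I.** Take $\xi\in\mathbb R^{d'}$, $Z=(A,Y)$ and $\Psi^\circ=\Psi(z,w,\xi)$. Put $\varphi=0\in\mathbb R^{d-1}$.

**Instance II.** Take $\xi\in\mathbb R^m$, with standard basis $e_0,\dots,e_{m-1}$. Split a configuration into $\omega^-$, on the registers below $j_0$, and $\omega^+$, on the others. Define $\chi_{\omega^\pm}$ and $n(\omega^\pm)$ by restricting the product and the sum to these registers. Note that $\bar p$ depends only on $\omega^+$.

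Let $\mathbf U_{\omega^+}$ be the $d'\times m$ matrix with columns $U_{n(\omega^+)+i,\,\bar p}$ for $0\le i<m$. For fixed $a$, its entries are independent uniform signs divided by $\sqrt{d'}$, apart from a possible zero column. There are at most $2^N|\Gamma|=(d/\epsilon)^{O(1)}$ distinct matrices of this form. By a union bound, all of them have norm $O(1)$ with probability at least $0.99$. Call the signs *good* in this case. In Instance I, all signs are called good.

Define

$$
\Xi(z)=W\sum_{\omega^-}\chi_{\omega^-}(z)\,e_{n(\omega^-)},\qquad \mathrm{cut}(\xi)=\frac\xi W\Big(1-\vartheta\Big(\frac{\|\xi\|^2}{m^2W^2}-1\Big)\Big),
$$

$$
\varphi(z,\xi)=\sum_{\omega^+}\chi_{\omega^+}(z)\,\mathbf U_{\omega^+}\mathrm{cut}(\xi).
$$

By (5), $\Xi$ is $O(1)$-tame. Since $\|\Xi\|\le W$, we have $\varphi(z,\Xi(z))=Y(z)$.

The value of $\mathrm{cut}$ is $O(m)$, and its first two derivatives are $O(1/W)$ and $O(1/(mW^2))$. By (5), the first two derivatives of $\chi_{\omega^+}$ are $O(1/(mW))$ and $O(1/(mW)^2)$. For good signs, it follows that

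$$
\|\varphi'\|=O(1/W)=O(1/C_2),\qquad\|\varphi''\|=O\Big(\frac1{mW^2}\Big)=O(\delta/C_2^2). \tag{10}
$$

Take $Z=(A,\Xi)$ and $\Psi^\circ=\Psi(z,w,\varphi(z,\xi))$.

**The objectives.** Assume good signs. In both instances $f(z)=\Psi^\circ(z,Z(z))$, and Lemma 10 applies with $\Lambda=O(N^2)$. Also $\|Z(0)\|\le W$, so $\Pi(0)\le2\lambda W$. We can therefore choose $\Lambda_1=O(N^{10})$ such that $\Psi$ and $\Pi$ are $\Lambda_1$-tame and

$$
\Pi(0)+4V_N+23\le\Lambda_12^NW\le\Lambda_1/\delta^2. \tag{11}
$$

Write $y=(y^{(0)},y')\in\mathbb R\times\mathbb R^{d-1}$. Alice's function is

$$
G_a(x,y)=\tfrac12\|y\|^2-\langle y,\phi(x)\rangle,\qquad \phi(x)=\Big(\frac{\delta^2}{\Lambda_1}\Pi(z,w,\xi),\ \delta\varphi(z,\xi)\Big).
$$

Bob's function is

$$
F_b(x,y)=y^{(0)}+\frac{\delta^2}{\Lambda_1}\cdot\begin{cases}\Psi(z,w,\xi)&\text{in Instance I},\\ \Psi(z,w,y'/\delta)&\text{in Instance II}.\end{cases}
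$$

Then $y_x=\phi(x)$, and

$$
h(x)=\frac{\delta^2}{\Lambda_1}(\Psi^\circ+\Pi)(z,w,\xi).
$$

For large $C_2$ and small $\epsilon_0$, (10) gives $\|\phi'\|\le\delta+1/2\le1$ and $\|\phi''\|\le2$. The function $F_b$ has gradient norm at most $1+\delta$ and Hessian norm at most $1$. Thus Assumptions 1 and 2 hold with $L=2$ and $\mu=1$. By Lemma 8 and (11), $h(0)-\inf h\le1$. Since $\varphi(0,0)=0$, (11) also gives $\|\phi(0)\|\le1$.

We have $\Lambda\Lambda_1=O(N^{12})$, so a large $C_1$ ensures $\epsilon\Lambda_1/\delta\le\epsilon_1/(8\Lambda)$. By Lemmas 10 and 9, **every $\epsilon$-stationary point of $h$ reveals $p_T$.**

Finally, substituting the parameters gives

$$
TD=\begin{cases}\Omega\big(l\,\epsilon^{-2}/\log^{25}(d/\epsilon)\big)&\text{in Instance I},\\[2pt] \Omega\big(d\min\{\epsilon^{-2},\sqrt l\,\epsilon^{-3/2}\}/\log^{25}(d/\epsilon)\big)&\text{in Instance II}.\end{cases} \tag{12}
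$$

### C.5 Proof of Theorem 4

Take an $M$-client protocol of cost $C_*$, and fix either instance. We use the protocol to solve the path problem.

Alice and Bob publicly draw the sign matrices and a uniform index $I\in[M]$. They also draw independent standard Gaussian vectors $X_1,\dots,X_M$, whose coordinates are indexed by the strings $a'\in\mathbb Z_4^{\mathcal I}$. Let $\bar X$ be the mean of these vectors. Define the client functions by

$$
\pi_ig_i=\mathbf 1[i=I]\,G_a+100\sum_{a'}(X_i-\bar X)_{a'}\,G_{a'} .
$$

These functions are smooth, and $\sum_i\pi_ig_i=G_a$. For good signs, the instance with outer function $F_b$ therefore satisfies all the assumptions.

Alice simulates client $I$. Bob simulates the server and all other clients, whose functions do not depend on $a$. They abort if the link to client $I$ would carry more than $100C_*/M$ bits. Otherwise Bob decodes $p_T$ from the server's output.

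Fix $a$, $b$ and good signs. Given $I$, the array of coefficients of the functions $\pi_ig_i$ is Gaussian with covariance $100^2$ times the identity on an affine subspace. This subspace does not depend on $I$. The means for two values of $I$ are at distance $\sqrt2$, so the two laws are within $0.01$ in total variation.

If the array were drawn from its law for $I=1$, independently of $I$, Markov's inequality would bound the abort probability by $0.01$. The actual abort probability is therefore at most $0.02$.

Allowing also for bad signs, Bob outputs $p_T$ with probability at least $2/3-0.02-0.01>0.6$. Lemma 7 gives $100C_*/M+1=\Omega(TD)$. For small $\epsilon_0$, this implies $C_*=\Omega(MTD)$. The conclusion holds for both lines of (12), and the larger of the two bounds is at least half their sum. ∎
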